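\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ot}{\otimes}
\newcommand{\F}{\mathbb F_d}
\newcommand{\bV}{\mathbf V}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\sB}{\mathsf B}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{Rem}[thm]{Remark}

\begin{document}
\title{A Sum--Product Theorem for Quantum Convolution and Universal Entanglers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a sum--product theorem for the discrete quantum convolution of Bu, Gu, and Jaffe. Fix a prime $d\ge7$ and a single-qudit unitary $V$. We show that the quantum-doubling constants obey
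$\delta_q[\rho]\,\delta_q[V^{\ot n}\rho V^{\dag\ot n}]\ge(d^ne^{-S(\rho)})^c$
for some $c>0$, all $n$, and all $n$-qudit states $\rho$, if and only if $V\ot V$ maps no pure two-qudit stabilizer state to a stabilizer state. Almost every $V$ passes this test, and no real $V$ does. The main step is a rigidity theorem for stabilizer codes under transversal gates. As an application, we give an explicit family of bipartite gates whose sufficiently large members $U$ have the following property: for every $n$, the gate $U^{\ot n}$ creates more than $n$ ebits from every input that is a product between the two parties. In contrast, $U\ot\bar U$ fixes such an input. For each $p>1$, these gates yield finite-dimensional channels whose regularized minimum output R\'enyi $p$-entropy is not additive. The constant $c$ and the required size of the gate are not computed.
\end{abstract}

\begin{IEEEkeywords}
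Quantum convolution, quantum Ruzsa divergence, sum--product theorem, stabilizer states, universal entanglers
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{he} sum--product phenomenon says that a set cannot be nearly closed under two incompatible operations. It was found by Erd\H{o}s and Szemer\'edi for the integers~\cite{ES} and proved by Bourgain, Katz, and Tao for prime fields~\cite{BKT}. An inverse sumset theorem describes the sets that fail to grow, whereas a sum--product theorem forces growth. For this reason it leads to explicit constructions that work on every input, such as extractors for independent sources~\cite{BIW}. The classical obstruction is the presence of subrings~\cite{TaoRing}. In particular, there is no unconditional theorem of this kind in the product ring $\F^n$, where the diagonal $\{(x,x)\}\subset\F^2$ is closed under every coordinatewise operation.

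Bu, Gu, and Jaffe defined a convolution $\boxtimes$ of $n$-qudit states by means of a discrete beam splitter~\cite{BGJa,BGJb}. In~\cite{BGJ} they introduced the quantum Ruzsa divergence and the quantum-doubling constant $\delta_q[\rho]=\exp(S(\rho\boxtimes\rho)-S(\rho))$. Stabilizer codes play the role of subgroups in their theory. They asked which other results on sumsets have quantum counterparts, and what physical applications such results might have.

There has since been progress on both the direct and the inverse side. Goodarzi~\cite{Goodarzi} proved the convolutional strong subadditivity and the triangle inequality conjectured in~\cite{BGJ}, together with Pl\"unnecke--Ruzsa inequalities. The resolution of Marton's conjecture~\cite{GGMT} led to polynomial inverse theorems for pure stabilizer states~\cite{AD,BDH,MT}. None of these results forces the entropy of an arbitrary state to grow.

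In this work, we prove a theorem that does. As the second operation we take the same convolution in a rotated local basis, that is, $\boxtimes$ conjugated by $V^{\ot n}$ for a single-qudit unitary $V$. For almost every $V$, every state gains a fixed fraction of its missing entropy under one of the two operations, uniformly in $n$. Thus the subring obstruction disappears in the quantum setting. The analog of the diagonal is a maximally entangled pair, which is preserved by $V\ot\bar V$ but in general not by $V\ot V$. We are not aware of an earlier sum--product theorem for quantum convolution.

For pure states, the quantum Ruzsa divergence is the entanglement that the beam splitter creates. A sum--product theorem therefore suggests a way to build a \emph{universal entangler}, a gate that entangles every product state. Chen, Duan, Ji, Ying, and Yu proved that such gates exist and asked how to find them~\cite{Chen08}. A large Haar-random gate entangles every product state almost maximally~\cite{Chen12}. These results concern one use of a gate. They say nothing about $U^{\ot n}$, since each party may then entangle its own $n$ systems. Indeed, $U\ot\bar U$ is never a universal entangler, so no estimate that is multiplicative and invariant under complex conjugation can control the tensor powers.

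The same difficulty arises for quantum channels. Minimum output R\'enyi entropies are not additive~\cite{HW,Hastings,LLNW}, and constructive counterexamples are known~\cite{SG}. To refute additivity of the \emph{regularized} entropies, one has to bound all tensor powers of a channel. Montanaro's multiplicative bound~\cite{Montanaro} is invariant under conjugation, so it cannot detect a violation by a channel and its conjugate. Collins and Youn obtained a regularized violation in an infinite-dimensional, commuting-operator setting~\cite{CY}.

\subsubsection*{Summary of main results}
Throughout, $d\ge7$ is a fixed prime. We call a single-qudit unitary $V$ \emph{stabilizer-avoiding} if $V\ot V$ maps no pure two-qudit stabilizer state to a stabilizer state.

In \S\ref{sec:rigid}, we give explicit stabilizer-avoiding gates and prove a rigidity theorem (Theorem~\ref{thm:rigid}). For such a gate $V$, the normalized overlap of a stabilizer code with $r$ generators and the image of any stabilizer code under $V^{\ot n}$ is at most $e^{-c_0r}$. The constant $c_0>0$ depends only on $d$ and $V$.

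In \S\ref{sec:SP}, we prove the quantum sum--product theorem (Theorem~\ref{thm:SP}). If $V$ is stabilizer-avoiding, then
\begin{align*}
d_{Rz}(\rho,\sigma)+d_{Rz}(V^{\ot n}\rho V^{\dag\ot n},\tau)\ge c\,\big(n\log d-S(\rho)\big)
\end{align*}
for all $n$ and all states $\rho,\sigma,\tau$, with $c=c(d,V)>0$. Here $d_{Rz}$ is the symmetrized quantum Ruzsa divergence. The condition on $V$ is also necessary, so two qudits decide the question for all $n$.

In \S\ref{sec:UE}, we construct gates $U_m$ on $\mathbb C^{2d^m}\ot\mathbb C^{2d^m}$ from beam splitters and one controlled single-qudit gate. For every sufficiently large $m$ and every $n$, the gate $U_m^{\ot n}$ maps each product state to a state with at least $n\log(9/4)$ of entanglement (Theorem~\ref{thm:UE}). This is a constant-depth circuit that is a universal entangler at a linear rate. We deduce that, for each $p>1$, the regularized minimum output R\'enyi $p$-entropy violates additivity by a factor arbitrarily close to the largest possible one (Corollary~\ref{cor:chan}). The case $p=1$ is not treated.

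\section{Preliminary}
Fix nonzero $s,t\in\F$ with $s^2+t^2=1$; they exist because $d\ge7$. Logarithms are natural, $\norm{\cdot}_p$ is the Schatten norm, and $\norm{\cdot}$ is the operator norm or the norm of a vector.

For a set $I$ of sites, let $E_I=(\F^2)^I$ be its phase space, with the standard symplectic form $[\cdot,\cdot]$. We regard $E_I$ as a subspace of $E_{[n]}$. Put $\omega=e^{2\pi\mathrm i/d}$. The Weyl operators $w(x)$ are the tensor products of $w(p,q)=\omega^{-pq/2}\mathsf Z^p\mathsf X^q$, where $\mathsf X\ket j=\ket{j+1}$ and $\mathsf Z\ket j=\omega^j\ket j$. They satisfy $w(x)w(y)=\omega^{[x,y]/2}w(x+y)$. The characteristic function of an operator $X$ is $\Xi_X(x)=\Tr[Xw(-x)]$.

\begin{Def}[\bf Code projector]
For an isotropic subspace $H\subset E_{[n]}$ and a character $\chi$ of $H$, the operator
\[
\Pi=\frac1{|H|}\sum_{x\in H}\chi(x)w(x)
\]
is a code projector with group $H$. Its trace is $d^{\,n-\dim H}$. The state $\Pi/\Tr\Pi$ is a minimal stabilizer-projection state (MSPS). When $\dim H=n$, it is a pure stabilizer state.
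\end{Def}

We use the following standard facts; see~\cite{Gross} for the formalism.
\begin{enumerate}
\item The marginal on $I$ of an MSPS with group $H$ is an MSPS with group $H_I:=H\cap E_I$.
\item If $H\subset L$ are isotropic, a code projector with group $H$ is a sum of $|L|/|H|$ code projectors with group $L$.
\item Distinct pure stabilizer states have overlap at most $d^{-1/2}$ in modulus. Contracting some qudits of a stabilizer vector with a computational basis vector leaves a multiple of a stabilizer vector.
\item A pure two-qudit stabilizer state is either a product of stabilizer states or of the form $(C\ot\mathbb I)\ket\Phi$. Here $C$ is a Clifford unitary and $\ket\Phi=d^{-1/2}\sum_j\ket{jj}$.
\end{enumerate}

\begin{Def}[\bf Affinity]
The affinity of two states is $\cA(\rho,\sigma)=\Tr[\sqrt\rho\sqrt\sigma]$.
\end{Def}
The affinity is at most $1$, and it does not decrease under partial trace~\cite{Petz}. For normalized projectors it equals $\Tr[\Pi Q]/\sqrt{\Tr\Pi\,\Tr Q}$.

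\subsection{Basic properties of quantum convolution}
\begin{Def}[\bf Convolution and Ruzsa divergence \cite{BGJa,BGJ}]
Let $U_{s,t}\ket{x,y}=\ket{sx+ty,-tx+sy}$ for $x,y\in\F^n$, and set
\[
X\boxtimes Y=\Tr_2\big[U_{s,t}(X\ot Y)U_{s,t}^\dag\big].
\]
For states $\rho,\sigma$, define
\begin{align*}
D_{Rz}(\rho\|\sigma)&=S(\rho\boxtimes\sigma)-S(\rho),\\
d_{Rz}(\rho,\sigma)&=\tfrac12\big[D_{Rz}(\rho\|\sigma)+D_{Rz}(\sigma\|\rho)\big],
\end{align*}
and $\delta_q[\rho]=\exp D_{Rz}(\rho\|\rho)$.
\end{Def}

\begin{lem}[\cite{BGJa,BGJb,BGJ}]\label{lem:basic}
We have $\Xi_{X\boxtimes Y}(x)=\Xi_X(sx)\Xi_Y(tx)$. States satisfy $S(\rho\boxtimes\sigma)\ge\max\{S(\rho),S(\sigma)\}$, and $\delta_q[\rho]=1$ for every MSPS $\rho$.
\end{lem}

It is convenient to write
\begin{equation}\label{eq:partial}
\partial(\rho,\sigma)=S(\rho\boxtimes\sigma)-\tfrac12S(\rho)-\tfrac12S(\sigma).
\end{equation}
By Lemma~\ref{lem:basic}, $0\le\partial(\rho,\sigma)\le2d_{Rz}(\rho,\sigma)$. We also use the fourth moment
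\[
\cE(X)=d^{-n}\sum_x|\Xi_X(x)|^4 .
\]
For positive $X,Y$ of trace at most $1$, Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
\Tr[(X\boxtimes Y)^2]\le\sqrt{\cE(X)\cE(Y)},\qquad \cE(Y)\le\norm Y .
\end{equation}

\subsection{Tools from additive combinatorics and analysis}
The first tool combines the Balog--Szemer\'edi--Gowers theorem~\cite{TV} with Marton's conjecture in bounded torsion~\cite{GGMT}.

\begin{lem}\label{lem:PFR}
There is $C=C(d)$ with the following property. Let $K\ge2$, and let $A$ be a nonempty subset of a finite vector space over $\F$. Suppose that $x_1-x_2=x_3-x_4$ has at least $|A|^3/K$ solutions in $A$. Then there is a subspace $W$ with $|W|\le|A|$, one of whose cosets contains at least $K^{-C}|A|$ points of $A$.
\end{lem}

\begin{lem}[Cotlar--Stein, {\cite[Ch.~VII]{Stein}}]\label{lem:cotlar}
Let $\{T_j\}$ be a finite family of operators. If $\sum_{j'}\norm{T_jT_{j'}^\dag}^{1/2}\le\lambda$ and $\sum_{j'}\norm{T_j^\dag T_{j'}}^{1/2}\le\lambda$ for every $j$, then $\norm{\sum_jT_j}\le\lambda$.
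\end{lem}

\section{Stabilizer Codes under Transversal Gates}\label{sec:rigid}
\subsection{Stabilizer-avoiding gates}
\begin{Def}[\bf Stabilizer-avoiding set]
A finite set $\cV$ of single-qudit unitaries is stabilizer-avoiding if, for all $V,V'\in\cV$, including $V=V'$, the gate $V\ot V'$ maps no pure two-qudit stabilizer state to a stabilizer state.
\end{Def}

The adjoints of a stabilizer-avoiding set form another such set. Since there are finitely many two-qudit stabilizer vectors $\phi,\phi'$,
\begin{equation}\label{eq:theta}
\theta:=\max|\bra\phi V\ot V'\ket{\phi'}|^2<1,
\end{equation}
where the maximum is also over $V,V'\in\cV$. Taking product vectors shows that single-qudit stabilizer vectors satisfy $|\bra\phi V\ket{\phi'}|^2\le\theta^{1/2}$.

For $x,y\in\F^2$, put $R_V(x,y)=d^{-1}\Tr[w(x)Vw(y)V^\dag]$. The matrix $R_V$ is unitary, and
\begin{equation}\label{eq:mu}
\mu:=\max_{V\in\cV,\ x\ne0,\ y}|R_V(x,y)|<1 .
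\end{equation}
Otherwise $V$ would conjugate a nontrivial Weyl operator to a multiple of another, and so would map a stabilizer basis to a stabilizer basis.

\begin{prop}[\bf Explicit examples]\label{prop:ex}
Let $v$ be the unit vector proportional to $\sum_{j=0}^{d-1}(\mathrm i/10)^j\ket j$, and put
\[
V_z=\mathbb I+(z-1)\proj v .
\]
Every finite set of gates $V_z$ with $|z|=1$ and $z\ne1$ is stabilizer-avoiding.
\end{prop}
\begin{proof}
We treat the two kinds of two-qudit stabilizer states in turn.

For product states, we show that $V_z\phi$ is not a stabilizer vector when $\phi$ is a single-qudit stabilizer vector. Such a $\phi$ is a computational basis vector or has all amplitudes of modulus $d^{-1/2}$. Put $q=|\braket{v|\phi}|^2$. Then $0.99<q<1$ if $\phi\propto\ket0$, and $0<q<0.18$ otherwise. Hence
\[
|\bra\phi V_z\ket\phi|\ge|1-2q|>d^{-1/2}.
\]
If $V_z\phi$ were a stabilizer vector, it would be proportional to $\phi$. This requires $q\in\{0,1\}$, a contradiction.

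Next suppose that $V_z\ot V_{z'}$ maps $(C\ot\mathbb I)\ket\Phi$ to a stabilizer state. Then $C'=V_zCV_{z'}^TC^\dag$ is Clifford, and
\[
C'=V_z\big(\mathbb I+(z'-1)\proj u\big),\qquad u=C\bar v .
\]
It acts as the identity on a subspace of dimension at least $d-2$. Thus
\[
|\bra\Phi C'\ot\mathbb I\ket\Phi|=|\Tr C'|/d\ge(d-4)/d>d^{-1/2}.
\]
It follows that $C'=\mathbb I$, and so $C\bar v\propto v$.

Since $|\braket{0|v}|^2>0.99$, this gives $|\bra0C\ket0|>0.98$. We may therefore choose the phase of $C$ so that $C\ket0=\ket0$. Then $C\mathsf ZC^\dag$ is a power of $\mathsf Z$, so $C$ permutes the computational basis up to phases. The coordinates of $v$ have distinct moduli. Hence $C$ is diagonal, $C\bar v=v$, and $C\ket1=-\ket1$. But $C\mathsf XC^\dag$ has order $d$, so it is a Weyl operator times a power of $\omega$. Therefore $C\ket1=C\mathsf XC^\dag\ket0$ is a power of $\omega$ times $\ket1$. This is impossible because $d$ is odd.
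\end{proof}

\begin{Rem}\label{rem:generic}
The gates that are not stabilizer-avoiding form a real algebraic subset of the connected group $U(d)$. It is proper by Proposition~\ref{prop:ex}, so it has Haar measure zero. It contains every real gate, because $V\ot V$ then fixes $\ket\Phi$. In particular, it contains every permutation of the computational basis.
\end{Rem}

\subsection{The rigidity theorem}
\begin{thm}[\bf Rigidity of stabilizer codes]\label{thm:rigid}
For every stabilizer-avoiding set $\cV$ there is $c_0=c_0(d,\cV)>0$ with the following property. Let $\bV=V_1\ot\cdots\ot V_n$ with all $V_i\in\cV$, and let $\sigma,\sigma'$ be MSPSs with groups $H,H'$. Then
\[
\cA(\sigma,\bV\sigma'\bV^\dag)\le e^{-c_0\dim H}.
\]
\end{thm}

Exact local equivalences of stabilizer codes have been studied through minimal supports, which also single out entangled pairs as the exceptional case~\cite{Rains,VDD,ZCC}. Those arguments do not give a bound that decays with $\dim H$. Our plan is to show that a large affinity makes every marginal nearly a pure state tensored with a maximally mixed state. This forces both codes to be close to products of maximally entangled pairs, and on such pairs we can apply~\eqref{eq:theta}.

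For the rest of this section, write the affinity in the theorem as $e^{-k}$; if it vanishes, there is nothing to prove. The symbol $O(k)$ denotes a quantity of modulus at most $Ck$, where $C$ depends only on $d$ and $\cV$. We must show that $\dim H=O(k)$.

For $I\subset[n]$, put $r(I)=\dim H_I$ and $r'(I)=\dim H'_I$. Let $\Pi_I$ and $Q_I$ be the support projectors of the marginals of $\sigma$ and $\bV\sigma'\bV^\dag$ on $I$, and let $a(I)$ be the affinity of these marginals. Then $e^{-k}\le a(I)\le1$. Since $\Tr[\Pi_IQ_I]\le\min\{\Tr\Pi_I,\Tr Q_I\}$, we have $a(I)\le d^{-|r(I)-r'(I)|/2}$. Hence
\begin{equation}\label{eq:ranks}
|r(I)-r'(I)|\le 2k/\log d\qquad\text{for all }I .
\end{equation}

\begin{lem}[\bf Removing one site]\label{lem:site}
Let $i\in I$ and $J=I\setminus\{i\}$. If $r(I)-r(J)=1$, then $a(I)\le\gamma\,a(J)$, where $\gamma=\max\{\theta,1/d\}^{1/2}<1$.
\end{lem}
\begin{proof}
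The projection of $H_I$ to site $i$ is a line. Hence $\Pi_I=\sum_b\proj b\ot\Pi_b$ in the stabilizer basis $\{\ket b\}$ of this line, with $\Pi_b\ge0$ and $\sum_b\Pi_b=\Pi_J$.

Put $e=r'(I)-r'(J)\in\{0,1,2\}$, so that $\Tr_iQ_I=d^{1-e}Q_J$. We claim that $\bra bQ_I\ket b\le\lambda_eQ_J$, where
\[
\lambda_0=1,\qquad\lambda_1=\theta^{1/2},\qquad\lambda_2=1/d .
\]
For $e=0$ and $e=2$, this follows from $\bra bQ_I\ket b\le\Tr_iQ_I$ when $e=2$, and from $Q_I=\mathbb I\ot Q_J$ when $e=0$. For $e=1$, write $Q_I=\sum_{b'}V_i\proj{b'}V_i^\dag\ot Q_{b'}$ as above, and use $|\bra bV_i\ket{b'}|^2\le\theta^{1/2}$.

Thus $\Tr[\Pi_IQ_I]\le\lambda_e\Tr[\Pi_JQ_J]$. Since $\Tr\Pi_I=\Tr\Pi_J$ and $\Tr Q_I=d^{1-e}\Tr Q_J$, we get $a(I)\le\lambda_ed^{(e-1)/2}a(J)\le\gamma\,a(J)$.
\end{proof}

Call $J\subset I$ \emph{free in $I$} if the projection $H_I\to E_J$ is onto. In that case
\begin{equation}\label{eq:free}
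2|J|\le r(I)\qquad\text{and}\qquad r(J)=0 .
\end{equation}
The second statement holds because a vector in $H_J$ is orthogonal to $H_I$, and hence to all of $E_J$.

\begin{lem}[\bf Every marginal has a nearly pure core]\label{lem:core}
For every $I$, there are disjoint sets $J_1,J_2$, both free in $I$, such that $r(J_1\cup J_2)\ge r(I)-O(k)$.
\end{lem}
\begin{proof}
Suppose that $I_0\subset I$ satisfies $r(I\setminus I_0)=0$. Let $J$ be maximal among the subsets of $I_0$ that are free in $I$. By maximality, $H_{I\setminus J}$ projects to a space of dimension at most $1$ at each site of $I_0\setminus J$. Remove these sites from $I\setminus J$ one at a time. The function $r$ falls from $r(I\setminus J)$ to $0$ in steps of size at most $1$. Lemma~\ref{lem:site} and monotonicity of the affinity give $e^{-k}\le\gamma^{\,r(I\setminus J)}$. Thus $r(I\setminus J)=O(k)$.

Apply this with $I_0=I$ to obtain $J_1$. By~\eqref{eq:free}, we may apply it again with $I_0=I\setminus J_1$ to obtain $J_2$. By~\eqref{eq:ranks},
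\[
r'(I\setminus J_l)=O(k)\qquad(l=1,2).
\]

Put $J_3=I\setminus(J_1\cup J_2)$. Expanding both projectors in the Weyl basis gives
\[
a(I)\le\frac1{\sqrt{|H_I||H'_I|}}\sum_{x\in H_I}\sum_{y\in H'_I}\prod_{i\in I}|R_{V_i}(x_i,y_i)| .
\]
Fix $x$. By~\eqref{eq:mu}, the product over $J_3$ is at most $\mu^{\nu(x)}$, where $\nu(x)$ counts the sites $i\in J_3$ with $x_i\neq0$. For $l=1,2$, we have
\[
\sum_{y\in H'_I}\prod_{i\in J_l}|R_{V_i}(x_i,y_i)|^2\le d^{\,r'(I\setminus J_l)}=e^{O(k)} ,
\]
because the rows of $R_{V_i}$ are unit vectors and the projection $H'_I\to E_{J_l}$ has kernel $H'_{I\setminus J_l}$. The Cauchy--Schwarz inequality in $y$ and~\eqref{eq:ranks} now give
\[
e^{-k}\le e^{O(k)}\,\mathbb E_{x\in H_I}\,\mu^{\nu(x)} .
\]

Let $h=r(I)-r(J_1\cup J_2)$, which is the dimension of the projection of $H_I$ to $E_{J_3}$. For uniform $x\in H_I$, some $h$ scalar coordinates in $J_3$ are independent and uniform. We can select at least $h/2$ of them on distinct sites. The expectation is therefore at most $\big(\frac1d+(1-\frac1d)\mu\big)^{h/2}$, and so $h=O(k)$.
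\end{proof}

The next lemma is pure linear algebra. We view a linear map $\Gamma:E_{J_1}\to E_{J_2}$ as a matrix of $2\times2$ blocks, and write $\Gamma[T',T]$ for the submatrix with row sites $T'$ and column sites $T$.

\begin{lem}[\bf Nearly monomial matrices]\label{lem:mono}
Suppose that the cokernel of $\Gamma$ has dimension at most $\kappa$. Suppose also that for every $T\subset J_1$ there is $T'\subset J_2$ with
\[
\rank\Gamma[J_2\setminus T',T]+\rank\Gamma[T',J_1\setminus T]\le\kappa .
\]
Then there is a matrix $\Gamma_0$ with $\rank(\Gamma-\Gamma_0)=O(\kappa)$ whose nonzero blocks are invertible and lie in distinct block rows and distinct block columns. There are at least $|J_2|-O(\kappa)$ such blocks. The implied constants are absolute.
\end{lem}
\begin{proof}
A \emph{system of size $l\ge0$} consists of a matrix $F$ of $l$ row vectors on $E_{J_2}$ and two matrices $X,Y$ of $l$ column vectors in $E_{J_1}$, subject to two conditions. First, each of the $3l$ vectors is supported on one site, and these sites are distinct. Second, $F\Gamma X$ and $F\Gamma Y$ are invertible.

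Every system has $l\le\kappa$. To see this, let $T$ be the set of sites used by $X$. The rows of $F\Gamma X$ with site outside $T'$ are independent, so there are at most $\rank\Gamma[J_2\setminus T',T]$ of them. Likewise, there are at most $\rank\Gamma[T',J_1\setminus T]$ rows of $F\Gamma Y$ with site in $T'$.

Take a system of maximal size. Form the Schur complements
\[
\Gamma-\Gamma X(F\Gamma X)^{-1}F\Gamma,\qquad\Gamma-\Gamma Y(F\Gamma Y)^{-1}F\Gamma .
\]
Delete the $3l$ used sites from them, and call the results $\Gamma_X$ and $\Gamma_Y$. Both have cokernel of dimension $O(\kappa)$. By maximality and the Schur determinant formula,
\begin{equation}\label{eq:schur}
(f\Gamma_Xx)(f\Gamma_Yy)=0
\end{equation}
whenever the row vector $f$ and the column vectors $x,y$ are supported on three distinct unused sites.

Each block row of rank less than $2$ contributes independently to the cokernel. So all but $O(\kappa)$ block rows have rank $2$ in both $\Gamma_X$ and $\Gamma_Y$. Fix such a block row, and let $f\ne0$ be supported on its site. Then $f\Gamma_X$ and $f\Gamma_Y$ are nonzero, and~\eqref{eq:schur} shows that both are supported on the same single site. The vectors $f\Gamma_X$ form a linear space, so this site does not depend on $f$. Hence this block row of $\Gamma_X$ has exactly one nonzero block, which is invertible.

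If $q$ of these blocks share a block column, they contribute $2(q-1)$ dimensions to the cokernel. After discarding $O(\kappa)$ more block rows, the columns are therefore distinct. Let $\Gamma_0$ consist of the remaining blocks.
\end{proof}

For subspaces of $E_{[n]}$, write $H\approx L$ if $H\cap L$ has codimension $O(k)$ in both. A \emph{pair space} on a matching $\Lambda$ of the sites is a direct sum
\[
L=\bigoplus_{\{i,j\}\in\Lambda}\{(x,g_{ij}x):x\in\F^2\}
\]
of isotropic subspaces of $E_{\{i,j\}}$, with each $g_{ij}$ invertible. Its MSPSs are products of maximally entangled stabilizer pairs and maximally mixed qudits.

\begin{prop}\label{prop:pairs}
There are pair spaces $L,L'$ with $H\approx L$ and $H'\approx L'$.
\end{prop}
\begin{proof}
By symmetry, it suffices to treat $H$. Put $r=\dim H$, and let $J_1,J_2$ be given by Lemma~\ref{lem:core} for $I=[n]$. By~\eqref{eq:free}, the space $H_{J_1\cup J_2}$ projects injectively to both $E_{J_1}$ and $E_{J_2}$, and
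\[
r-O(k)\le r(J_1\cup J_2)\le2|J_l|\le r\qquad(l=1,2).
\]
So $H_{J_1\cup J_2}$ is the graph of an injective map from a subspace of codimension $O(k)$ in $E_{J_1}$ to $E_{J_2}$. Extend it to a linear map $\Gamma:E_{J_1}\to E_{J_2}$. Then $H\approx\operatorname{graph}\Gamma$, and the cokernel of $\Gamma$ has dimension $O(k)$.

We check the second hypothesis of Lemma~\ref{lem:mono}. Fix $T\subset J_1$ and put $I=T\cup J_2$. The graph description gives $2|T|-O(k)\le r(I)\le2|T|$. Let $I^\circ\subset I$ be the union of the two free sets that Lemma~\ref{lem:core} provides for $I$. Then
\[
|I^\circ|\le2|T|,\qquad 2|T|-O(k)\le r(I^\circ)\le2|I^\circ\cap T| ,
\]
where the last inequality comes from $r(J_2)=0$. Hence $T'=I^\circ\cap J_2$ has $|T'|\le|T|+O(k)$. The projection of $H_{I^\circ}$ to $E_T$ has codimension $O(k)$, and $\Gamma$ maps it into $E_{T'}$. Therefore
\[
\rank\Gamma[J_2\setminus T',T]=O(k).
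\]
The same argument for $J_1\setminus T$ gives $T''\subset J_2$ with $|T''|\le|J_1|-|T|+O(k)$ and $\rank\Gamma[J_2\setminus T'',J_1\setminus T]=O(k)$.

The rows of $\Gamma$ outside $T'\cup T''$ thus have rank $O(k)$. By the bound on the cokernel, there are $O(k)$ of them. Counting sites gives $|T'\cap T''|=O(k)$, and so $\rank\Gamma[T',J_1\setminus T]=O(k)$.

Lemma~\ref{lem:mono} now applies with $\kappa=O(k)$. Let $L_0$ be the direct sum of the graphs of the nonzero blocks of $\Gamma_0$. Then $H\approx L_0$. The symplectic form on each two-dimensional summand of $L_0$ is zero or nondegenerate. Since the isotropic subspace $H\cap L_0$ has codimension $O(k)$ in $L_0$, only $O(k)$ summands are nondegenerate. Removing them gives $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $L,L'$ be as in Proposition~\ref{prop:pairs}, with matchings $\Lambda,\Lambda'$. The support projector of $\sigma$ lies below a code projector with group $H\cap L$. The latter is a sum of $e^{O(k)}$ code projectors with group $L$. The same holds for $\sigma'$ and $L'$. Hence there are MSPSs $\tau,\tau'$ with groups $L,L'$ such that
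\begin{equation}\label{eq:tau}
\cA(\tau,\bV\tau'\bV^\dag)\ge e^{-O(k)} .
\end{equation}

On the sites covered by $\Lambda\cap\Lambda'$, both $\tau$ and $\tau'$ are products of pure stabilizer states on the same pairs. By monotonicity and~\eqref{eq:theta}, the affinity in~\eqref{eq:tau} is at most $\theta^{|\Lambda\cap\Lambda'|}$. So $|\Lambda\cap\Lambda'|=O(k)$.

Let $h=|\Lambda\setminus\Lambda'|$. Select each of these $h$ pairs independently with probability $1/2$, and let $I$ be the union of the selected pairs. Then $\mathbb E\dim L_I=h$. A pair of $\Lambda'$ can lie in $I$ only if it joins two different pairs of $\Lambda\setminus\Lambda'$. There are at most $h$ such pairs, and each lies in $I$ with probability $1/4$. Hence $\mathbb E\dim L'_I\le h/2$. Applying~\eqref{eq:ranks} to $\tau$ and $\tau'$ gives $h=O(k)$.

We conclude that $\dim H\le2|\Lambda|+O(k)=O(k)$.
\end{proof}

\begin{cor}[\bf Idle qudits]\label{cor:idle}
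Let $\bV$ be a tensor product of $h$ gates from a stabilizer-avoiding set and any number of identities. Then $|\bra\phi\bV\ket{\phi'}|\le e^{-c_0h/2}$ for all unit stabilizer vectors $\phi,\phi'$.
\end{cor}
\begin{proof}
Expand $\phi=\sum_\alpha\phi_\alpha\ot\ket\alpha$ in the computational basis of the idle qudits, and do the same for $\phi'$. Each $\phi_\alpha$ and $\phi'_\alpha$ is a multiple of a stabilizer vector on $h$ qudits. By Theorem~\ref{thm:rigid}, the overlap is at most $e^{-c_0h/2}\sum_\alpha\norm{\phi_\alpha}\norm{\phi'_\alpha}\le e^{-c_0h/2}$.
\end{proof}

\section{Quantum Sum--Product Theorem}\label{sec:SP}
\subsection{Correlation with a code}
We need an inverse theorem for the fourth moment. For pure qubit states it was proved in~\cite{AD,BDH,MT}. The proof below follows the strategy of those works, and we include it because we use mixed states in odd dimension.

\begin{lem}\label{lem:inv}
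There is $C=C(d)$ with the following property. Let $M>0$ and $K\ge2$, and suppose that
\[
0\le X\le\mathbb I/M,\qquad\Tr X\le1,\qquad\cE(X)\ge\frac1{KM}.
\]
Then some code projector $\Pi$ has $\Tr\Pi\le K^CM$ and $\Tr[\Pi X]\ge K^{-C}$.
\end{lem}
\begin{proof}
Put $f=|\Xi_X|^2$ and $N=d^n/M$. Then $f\le1$, $\sum f\le N$, and $\sum f^2\ge N/K$. The set $A=\{x:f(x)\ge1/(2K)\}$ therefore satisfies $N/(2K)\le|A|\le2KN$.

Choose phases $\zeta_x$ such that $Y=\sum_{x\in A}\zeta_xw(-x)$ has $\Tr[XY]=\sum_{x\in A}|\Xi_X(x)|$. Let $q$ be the number of solutions of $x_1-x_2=x_3-x_4$ in $A$. Then
\begin{align*}
\frac{|A|^2}{2K}&\le|\Tr[XY]|^2\le\Tr[XY^\dag Y]\\
&\le\sum_{x,y\in A}|\Xi_X(x-y)|\le\sqrt{qN},
\end{align*}
where the second and the last inequalities come from Cauchy--Schwarz. Thus $q\ge|A|^3/(8K^3)$. Lemma~\ref{lem:PFR} gives a subspace $W$ with $K^{-O(1)}N\le|W|\le2KN$, on one of whose cosets the mean of $f$ is at least $K^{-O(1)}$.

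The function $f$ is positive definite, since
\[
f(x)=\Tr\big[(X\ot\bar X)\,\big(w(-x)\ot\overline{w(-x)}\big)\big]
\]
and $x\mapsto w(-x)\ot\overline{w(-x)}$ is a representation. So the mean of $f$ on any subspace is at least its mean on each coset of that subspace. Let $H$ be the radical of the symplectic form on $W$. We obtain
\[
\mathbb E_Hf\ge\mathbb E_Wf\ge K^{-O(1)} .
\]

Write $|W|=d^{2h}|H|$. After a Clifford unitary, $W$ labels the diagonal Weyl operators on $\dim H$ qudits together with all Weyl operators on $h$ further qudits. Parseval's identity on these qudits gives $\sum_Wf\le d^h|H|$. Hence $d^h\le K^{O(1)}$, and $|H|\ge K^{-O(1)}N$.

The code projectors $\Pi_\chi$ with group $H$ therefore have trace $d^n/|H|\le K^{O(1)}M$. Finally,
\[
\max_\chi\Tr[\Pi_\chi X]\ge\sum_\chi(\Tr[\Pi_\chi X])^2=\mathbb E_Hf\ge K^{-O(1)}.\qedhere
\]
\end{proof}

\subsection{Entropy growth for arbitrary states}
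\begin{thm}[\bf Quantum sum--product theorem]\label{thm:SP}
Let $d\ge7$ be prime.

(1) For every stabilizer-avoiding set $\cV$ there is $c=c(d,\cV)>0$ with the following property. For all $n$, all $\bV=V_1\ot\cdots\ot V_n$ with $V_i\in\cV$, and all $n$-qudit states $\rho,\sigma,\tau$,
\begin{equation}\label{eq:SP}
d_{Rz}(\rho,\sigma)+d_{Rz}(\bV\rho\bV^\dag,\tau)\ge c\,\big(n\log d-S(\rho)\big).
\end{equation}

(2) A single-qudit unitary $V$ is stabilizer-avoiding if and only if there is $c>0$ such that
\begin{equation}\label{eq:SP2}
\delta_q[\rho]\;\delta_q[V^{\ot n}\rho V^{\dag\ot n}]\ge\big(d^ne^{-S(\rho)}\big)^c
\end{equation}
for all $n$ and all $n$-qudit states $\rho$.
\end{thm}

Applying Lemma~\ref{lem:inv} to each of the two terms is not enough, since the two resulting codes could correlate with different parts of $\rho$. We pass to tensor powers to flatten the spectrum, and then use minimax to cover most of the state by codes. This use of duality is standard in additive combinatorics; see~\cite{GowersHB}.

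\begin{proof}
(1) Put $\kappa=\partial(\rho,\sigma)+\partial(\bV\rho\bV^\dag,\tau)$, with $\partial$ as in~\eqref{eq:partial}. It suffices to show that $n\log d-S(\rho)\le C'\kappa$ for a constant $C'(d,\cV)$. Fix $\epsilon>0$, let $\ell$ be large, and put
\[
\beta=10^{-4},\quad M=e^{\ell(S(\rho)-\epsilon)},\quad K=\beta^{-4}e^{\ell(2\kappa+4\epsilon)} .
\]
Let $X$ be the part of $\rho^{\ot\ell}$ with eigenvalues at most $1/M$. By the law of large numbers, $\Tr X\to1$ as $\ell\to\infty$.

\emph{Step 1: a convex set of operators with large fourth moment.}
Let $Y$ be the part of $\sigma^{\ot\ell}$ with eigenvalues at most $e^{-\ell(S(\sigma)-\epsilon)}$. Let $Q$ be the spectral projector of $(\rho\boxtimes\sigma)^{\ot\ell}$ for eigenvalues at least $e^{-\ell(S(\rho\boxtimes\sigma)+\epsilon)}$. Define an operator $0\le F\le\mathbb I$ by
\[
\Tr[FZ]=\Tr[Q(Z\boxtimes Y)] .
\]
The law of large numbers gives $\Tr[FX]\to1$. Consider the compact convex set
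\[
\mathcal Z=\{Z:\ 0\le Z\le\mathbb I/M,\ \Tr Z\le1,\ \Tr[FZ]\ge\beta\},
\]
which contains $X$ for large $\ell$. Every $Z\in\mathcal Z$ satisfies $\Tr[(Z\boxtimes Y)^2]\ge\beta^2/\Tr Q$. By~\eqref{eq:CS},
\[
\cE(Z)\ge\frac{\beta^4}{\norm Y(\Tr Q)^2}\ge\frac{\beta^4e^{-\ell(2\partial(\rho,\sigma)+4\epsilon)}}M\ge\frac1{KM}.
\]

\emph{Step 2: covering $X$ by codes.}
Lemma~\ref{lem:inv} applies to every $Z\in\mathcal Z$. By the minimax theorem, there is a convex combination $\Theta$ of code projectors, each of trace at most $K^CM$, such that $\Tr[\Theta Z]\ge K^{-C}$ for all $Z\in\mathcal Z$.

Let $P$ be the spectral projector of $\Theta$ for eigenvalues at least $K^{-C}/2$. Then $P\le2K^C\Theta$. The operator $Z=P^\perp XP^\perp$ has $\Tr[\Theta Z]<K^{-C}$, so it is not in $\mathcal Z$. It meets every other constraint defining $\mathcal Z$, and therefore $\Tr[FZ]<\beta$. By Cauchy--Schwarz,
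\begin{align*}
\Tr[XP^\perp]&=\Tr[XP^\perp F]+\Tr[XP^\perp(\mathbb I-F)]\\
&\le\sqrt{\Tr[FZ]}+\sqrt{\Tr[(\mathbb I-F)X]}\le0.02
\end{align*}
for large $\ell$.

Repeat both steps for the pair $(\bV\rho\bV^\dag,\tau)$, and conjugate back by $\mathbf W=\bV^{\ot\ell}$. This gives a projector $P'$ with $\Tr[XP'^\perp]\le0.02$ and $P'\le2K^C\Theta'$. Here $\Theta'$ is a convex combination of operators $\mathbf W^\dag\Pi'\mathbf W$, where each $\Pi'$ is a code projector of trace at most $K^CM$.

\emph{Step 3: the two families of codes overlap.}
For large $\ell$,
\[
\norm{PP'\sqrt X}_2\ge\norm{\sqrt X}_2-2\sqrt{0.02}\ge\tfrac12 .
\]
Since $X\le\mathbb I/M$, this gives $\Tr[PP']=\norm{PP'}_2^2\ge M/4$. Hence $\Tr[\Theta\Theta']\ge M/(16K^{2C})$. So there are code projectors $\Pi,\Pi'$, each of trace at most $K^CM$, with
\[
\frac{\Tr[\Pi'\,\mathbf W\Pi\mathbf W^\dag]}{\sqrt{\Tr\Pi\,\Tr\Pi'}}\ge\frac1{16K^{3C}} .
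\]
Let $r$ be the dimension of the group of $\Pi'$. Theorem~\ref{thm:rigid} and the bound on $\Tr\Pi'$ give, respectively,
\begin{align*}
c_0r&\le3C\log K+\log16,\\
r\log d&\ge\ell\big(n\log d-S(\rho)\big)-C\log K .
\end{align*}
Divide by $\ell$, let $\ell\to\infty$, and then let $\epsilon\to0$. We obtain
\[
n\log d-S(\rho)\le2C\Big(1+\frac{3\log d}{c_0}\Big)\kappa .
\]

(2) If $V$ is stabilizer-avoiding, take $\sigma=\rho$ and $\tau=\bV\rho\bV^\dag$ in~\eqref{eq:SP}. Conversely, suppose that $V\ot V$ maps a pure stabilizer state $\rho$ to a stabilizer state. By Lemma~\ref{lem:basic}, the left side of~\eqref{eq:SP2} equals $1$, while the right side equals $d^{2c}$.
\end{proof}

\begin{Rem}
Each factor on the left of~\eqref{eq:SP2} is at most $d^ne^{-S(\rho)}$. Thus, for every state, the bound is optimal up to the value of $c$.
\end{Rem}

For a pure state $\psi$ we have $\partial(\psi,\sigma)\le D_{Rz}(\psi\|\sigma)$. The proof above therefore gives an uncertainty relation for the quantum Ruzsa divergence of magic, which is defined in~\cite{BGJ} as $M_{Rz}(\psi)=\min_{\sigma\in\mathrm{STAB}}D_{Rz}(\psi\|\sigma)$.

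\begin{cor}
If $V$ is stabilizer-avoiding, there is $c>0$ such that $M_{Rz}(\psi)+M_{Rz}(V^{\ot n}\psi)\ge cn$ for all $n$ and all pure $n$-qudit states $\psi$.
\end{cor}

\section{Universal Entanglers}\label{sec:UE}
For an operator $U$ on a bipartite space, define its injective norm
\[
\norm U_{\rm inj}=\max|\bra{a\ot b}U\ket{\psi\ot\varphi}|,
\]
where the maximum is over unit vectors. For a tensor product of such operators, the bipartition always separates all first factors from all second factors. If $U$ is unitary, the reduced state of $U(\psi\ot\varphi)$ has all eigenvalues at most $\norm U_{\rm inj}^2$. Each of its R\'enyi entropies is then at least $-2\log\norm U_{\rm inj}$.

\subsection{Two beam splitters joined by a transversal gate}
We use the reflected beam splitter
\[
\sB\ket{x,y}=\ket{sx+ty,\;tx-sy},\qquad x,y\in\F .
\]
It is a Hermitian unitary of trace $d$. It differs from $U_{s,t}$ only by a unitary on the second output, so it defines the same convolution. For $n$-qudit vectors $b,\varphi$, put
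\[
\sB_{b,\varphi}=(\mathbb I\ot\bra b)\,\sB^{\ot n}\,(\mathbb I\ot\ket\varphi).
\]
Then $\sB_{b,\varphi}^\dag=\sB_{\varphi,b}$ and $\norm{\sB_{b,\varphi}}\le\norm b\norm\varphi$. The next statement is the operator-norm form of the sum--product theorem.

\begin{prop}\label{prop:two}
For every stabilizer-avoiding set $\cV$ there are $C_1\ge1$ and $c_1>0$ with the following property. If $\bV$ is a tensor product of $h$ gates from $\cV$ and $n-h$ identities, then
\[
\norm{\sB_{b,\varphi}\bV\sB_{b',\varphi'}}\le C_1e^{-c_1h}\norm b\norm\varphi\norm{b'}\norm{\varphi'} .
\]
\end{prop}
\begin{proof}
It suffices to bound $|\bra u\bV\ket{u'}|$, where $u$ and $u'$ both have the form $\sB_{\varphi,b}\,a$ with unit vectors $a,b,\varphi$. For such a $u$, we have $\norm u\le1$ and $\braket{u|\psi}=\bra{a\ot b}\sB^{\ot n}\ket{\psi\ot\varphi}$.

Let $0<\eta\le1/2$, and suppose that a unit vector $\psi$ has $|\braket{u|\psi}|\ge\eta$. Then $\bra a\psi\boxtimes\varphi\ket a\ge\eta^2$, so~\eqref{eq:CS} gives $\cE(\psi)\ge\eta^8$. Apply Lemma~\ref{lem:inv} with $M=1$ and $K=\eta^{-8}$, and split the resulting code into pure stabilizer states. We find a stabilizer vector $\phi$ with $|\braket{\phi|\psi}|\ge\eta^{8C}$. Consequently, every vector $\psi$ satisfies
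\[
|\braket{u|\psi}|\le\eta\norm\psi+\eta^{-8C}\max_\phi|\braket{\phi|\psi}| ,
\]
where $\phi$ ranges over unit stabilizer vectors.

By the Hahn--Banach theorem, $u=u_1+u_2$, where $\norm{u_1}\le\eta$ and $u_2=\sum_\phi\lambda_\phi\phi$ with $\sum_\phi|\lambda_\phi|\le\eta^{-8C}$. Decompose $u'$ in the same way. Then
\begin{align*}
|\bra u\bV\ket{u'}|&\le|\bra{u_1}\bV\ket{u'}|+|\bra{u_2}\bV\ket{u_1'}|+|\bra{u_2}\bV\ket{u_2'}|\\
&\le\eta+(1+\eta)\eta+\eta^{-16C}e^{-c_0h/2},
\end{align*}
where the last term comes from Corollary~\ref{cor:idle}. Take $c_1=c_0/(32C+2)$ and $\eta=\frac12e^{-c_1h}$.
\end{proof}

\subsection{A gate that entangles in every tensor power}
Let $G=\mathbb I+(\mathrm i-1)\proj v$ be the gate $V_{\mathrm i}$ of Proposition~\ref{prop:ex}. It has order $4$, and $\{G,G^2,G^3\}$ is stabilizer-avoiding. Let $\Phi_0,\dots,\Phi_3$ be the four Bell vectors of two qubits.

\begin{Def}[\bf The gate $U_m$]
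Each of two parties holds one qubit and $m$ qudits. On their joint space, define
\[
U_m=\sum_{j=0}^3\proj{\Phi_j}\ot\big[(G^{-j}\ot\mathbb I)\,\sB\,(G^j\ot\mathbb I)\big]^{\ot m}.
\]
Each bracket acts on one qudit of each party.
\end{Def}
The gate $U_m$ is a Hermitian unitary, and $\Tr U_m=4d^m$.

\begin{thm}[\bf Universal entangler for all tensor powers]\label{thm:UE}
For every prime $d\ge7$ there is $m_0$ such that, for all $m\ge m_0$ and all $n\ge1$,
\[
\norm{U_m^{\ot n}}_{\rm inj}\le(2/3)^n .
\]
In particular, $U_m^{\ot n}$ maps every product vector $\psi\ot\varphi$ to a state with entanglement entropy at least $n\log(9/4)$. Each of $\psi$ and $\varphi$ may be entangled across the $n$ copies.
\end{thm}
\begin{proof}
Fix unit vectors $b,\varphi$ of the second party. Write $b=\sum_\alpha\ket\alpha\ot b_\alpha$ and $\varphi=\sum_\alpha\ket\alpha\ot\varphi_\alpha$, where $\alpha\in\mathbb F_2^n$ labels the computational basis of the $n$ qubits.

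For $\mathbf j\in\{0,1,2,3\}^n$, put $G_{\mathbf j}=\bigotimes_{i=1}^n(G^{j_i})^{\ot m}$. The corresponding product of Bell vectors has the form
\[
2^{-n/2}\sum_\alpha(-1)^{z\cdot\alpha}\ket\alpha\ket{\alpha+x},
\]
where $x,z\in\mathbb F_2^n$ depend on $\mathbf j$. Hence $(\mathbb I\ot\bra b)U_m^{\ot n}(\mathbb I\ot\ket\varphi)=\sum_{\mathbf j}T_{\mathbf j}$, with
\[
T_{\mathbf j}=2^{-n}\sum_{\gamma,\alpha}(-1)^{z\cdot(\alpha+\gamma)}\ket\gamma\!\bra\alpha\ot G_{\mathbf j}^\dag\,\sB_{b_{\gamma+x},\varphi_{\alpha+x}}G_{\mathbf j}.
\]

Let $\mathbf j,\mathbf j'$ have Hamming distance $h$. Then $G_{\mathbf j}G_{\mathbf j'}^\dag$ has $mh$ factors in $\{G,G^2,G^3\}$, and its other factors are identities. Put $\xi=C_1e^{-c_1m}$, so that $C_1e^{-c_1mh}\le\xi^h$ for $h\ge1$. The $(\gamma,\gamma')$ block of $T_{\mathbf j}T_{\mathbf j'}^\dag$ has norm at most
\begin{align*}
&4^{-n}\xi^h\norm{b_{\gamma+x}}\norm{b_{\gamma'+x'}}\sum_\alpha\norm{\varphi_{\alpha+x}}\norm{\varphi_{\alpha+x'}}\\
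&\qquad\le4^{-n}\xi^h\norm{b_{\gamma+x}}\norm{b_{\gamma'+x'}} ,
\end{align*}
where the first bound comes from Proposition~\ref{prop:two} when $h\ge1$, and from $\norm{\sB_{b,\varphi}}\le\norm b\norm\varphi$ when $h=0$. The norm of a block operator is at most the $\ell^2$ norm of its block norms. Therefore
\[
\norm{T_{\mathbf j}T_{\mathbf j'}^\dag}\le4^{-n}\xi^h .
\]
Exchanging $b$ and $\varphi$ gives the same bound for $\norm{T_{\mathbf j}^\dag T_{\mathbf j'}}$. By Lemma~\ref{lem:cotlar},
\[
\Big\|\sum_{\mathbf j}T_{\mathbf j}\Big\|\le2^{-n}\sum_{h=0}^n\binom nh3^h\xi^{h/2}=\Big(\frac{1+3\sqrt\xi}2\Big)^n .
\]
Choose $m_0$ so that $\sqrt\xi\le1/9$ for $m\ge m_0$.
\end{proof}

\begin{Rem}\label{rem:conj}
Let $\Omega$ be the product of two standard maximally entangled vectors, one between the two systems of each party. Then $(U\ot\bar U)\Omega=\Omega$ for every gate $U$. So $U_m$ and $\bar U_m$ each have positive regularized minimum entangling power, while $U_m\ot\bar U_m$ has none. This is consistent with the proof, because no stabilizer-avoiding set contains both $G$ and $\bar G$.
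\end{Rem}

\subsection{Regularized minimum output entropy}
For a channel $\cN$ and $1<p\le\infty$, put $p'=p/(p-1)$, with $p'=1$ when $p=\infty$. Define
\begin{align*}
S_p^{\min}(\cN)&=-p'\log\max_\rho\norm{\cN(\rho)}_p,\\
S_p^{\rm reg}(\cN)&=\lim_{n\to\infty}\tfrac1nS_p^{\min}(\cN^{\ot n}).
\end{align*}
We have $S_p^{\rm reg}\le S_p^{\min}$, and the conjugate channel $\bar\cN$ has the same values as $\cN$.

Fix $m\ge m_0$ and $l\ge1$. Let $U=U_m^{\ot l}$ and $P=(\mathbb I+U)/2$. Let $\cN_l$ be the channel that takes a state supported on the range of $P$ and traces out the second party.

\begin{cor}\label{cor:chan}
For $1<p\le\infty$,
\begin{align*}
S_p^{\rm reg}(\cN_l)&\ge p'\log\frac2{1+(2/3)^{l/p'}},\\
S_p^{\rm reg}(\cN_l\ot\bar\cN_l)&\le p'\log2 .
\end{align*}
Hence, for each fixed $p>1$, the quantity $S_p^{\rm reg}$ is not additive on the pair $(\cN_l,\bar\cN_l)$ when $l$ is large.
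\end{cor}
\begin{proof}
Put $\eta=(2/3)^l$. Expand $P^{\ot n}=2^{-n}\sum_{T\subset[n]}U^{(T)}$, where $U^{(T)}$ applies $U$ to the copies in $T$. Expanding the four vectors in a basis of the idle copies and using Cauchy--Schwarz shows that idle copies do not increase the injective norm. By Theorem~\ref{thm:UE}, $\norm{U^{(T)}}_{\rm inj}\le\eta^{|T|}$.

Identify bipartite vectors with matrices. Then $U^{(T)}$ has norm at most $\eta^{|T|}$ from the Schatten class of order $1$ to that of order $\infty$, and it is an isometry for order $2$. Put $q=2p$, and let $q'$ be its conjugate exponent. Riesz--Thorin interpolation for Schatten classes~\cite{PX} gives $|\bra yU^{(T)}\ket y|\le\eta^{|T|/p'}\norm y_{q'}^2$. Summing over $T$,
\[
\bra yP^{\ot n}\ket y\le\Big(\frac{1+\eta^{1/p'}}2\Big)^n\norm y_{q'}^2 .
\]
If $\psi$ is a unit vector in the range of $P^{\ot n}$, then $|\braket{y|\psi}|^2\le\bra yP^{\ot n}\ket y$. By duality,
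\[
\norm{\cN_l^{\ot n}(\psi)}_p=\norm\psi_q^2\le\Big(\frac{1+\eta^{1/p'}}2\Big)^n .
\]
Convexity extends this to mixed inputs, which proves the first bound.

For the second bound we use the argument of Hayden and Winter~\cite{HW}. With $\Omega$ as in Remark~\ref{rem:conj}, we have $\norm{(P\ot\bar P)\Omega}^2=\Tr P/\Tr\mathbb I\ge1/2$, because $\Tr U>0$. The normalization of $(P\ot\bar P)\Omega$ is thus an input whose squared overlap with the product vector $\Omega$ is at least $1/2$. Its output has an eigenvalue at least $1/2$, so $S_p^{\min}(\cN_l\ot\bar\cN_l)\le p'\log2$.
\end{proof}

\begin{Rem}
As $l\to\infty$, the two bounds in Corollary~\ref{cor:chan} tend to the same value. The violation is then asymptotically maximal, since $S_p^{\min}(\cN\ot\cN')\ge S_p^{\min}(\cN)$ for all channels~\cite{AHW}.
\end{Rem}

\section{Conclusion}
We have characterized the single-qudit gates, in prime dimension $d\ge7$, for which quantum convolution obeys a sum--product inequality uniformly in the number of qudits. The underlying rigidity theorem distinguishes $V\ot V$ from $V\ot\bar V$, which multiplicative, conjugation-invariant bounds cannot do. This gave a gate whose tensor powers entangle every product input at a linear rate.

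We close with three questions.

(1) Does~\eqref{eq:SP} remain true for mixed $\rho$ when $d_{Rz}$ is replaced by the asymmetric divergence $D_{Rz}$? Our proof gives this for pure $\rho$.

(2) How large can the constants be? Ours depend on $d$ through Lemma~\ref{lem:PFR}, and the rate in Theorem~\ref{thm:UE} is far below the logarithm of the local dimension. Is there a gate whose tensor powers entangle every product input almost maximally?

(3) If $V$ is not stabilizer-avoiding, must a state with small doubling in both bases be close to an MSPS that $V^{\ot n}$ maps to an MSPS? This would be a quantum counterpart of the sum--product theorem for rings that have subrings~\cite{TaoRing}.

\begin{thebibliography}{99}
\bibitem{ES} P.~Erd\H{o}s and E.~Szemer\'edi, ``On sums and products of integers,'' in \emph{Studies in Pure Mathematics}. Birkh\"auser, 1983, pp.~213--218.
\bibitem{BKT} J.~Bourgain, N.~Katz, and T.~Tao, ``A sum-product estimate in finite fields, and applications,'' \emph{Geom. Funct. Anal.}, vol.~14, 2004.
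\bibitem{BIW} B.~Barak, R.~Impagliazzo, and A.~Wigderson, ``Extracting randomness using few independent sources,'' \emph{SIAM J. Comput.}, vol.~36, 2006.
\bibitem{TaoRing} T.~Tao, ``The sum-product phenomenon in arbitrary rings,'' \emph{Contrib. Discrete Math.}, vol.~4, 2009.
\bibitem{BGJa} K.~Bu, W.~Gu, and A.~Jaffe, ``Quantum entropy and central limit theorem,'' arXiv:2302.07841.
\bibitem{BGJb} K.~Bu, W.~Gu, and A.~Jaffe, ``Discrete quantum Gaussians and central limit theorem,'' arXiv:2302.08423.
\bibitem{BGJ} K.~Bu, W.~Gu, and A.~Jaffe, ``Quantum Ruzsa divergence to quantify magic,'' arXiv:2401.14385.
\bibitem{Goodarzi} M.~M.~Goodarzi, ``Submodularity of entropy under quantum convolution,'' arXiv:2609.40211.
\bibitem{GGMT} W.~T.~Gowers, B.~Green, F.~Manners, and T.~Tao, ``Marton's conjecture in abelian groups with bounded torsion,'' arXiv:2404.02244.
\bibitem{AD} S.~Arunachalam and A.~Dutt, ``Polynomial-time tolerant testing stabilizer states,'' in \emph{Proc. STOC}, 2025.
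\bibitem{BDH} Z.~Bao, P.~van Dordrecht, and J.~Helsen, ``Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation,'' in \emph{Proc. STOC}, 2025.
\bibitem{MT} S.~Mehraban and M.~Tahmasbi, ``Improved bounds for testing low stabilizer complexity states,'' in \emph{Proc. STOC}, 2025.
\bibitem{Chen08} J.~Chen, R.~Duan, Z.~Ji, M.~Ying, and J.~Yu, ``Existence of universal entangler,'' arXiv:0704.1473.
\bibitem{Chen12} J.~Chen, Z.~Ji, D.~W.~Kribs, B.~Zeng, and F.~Zhang, ``Minimum entangling power is close to its maximum,'' arXiv:1210.1296.
\bibitem{HW} P.~Hayden and A.~Winter, ``Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$,'' \emph{Commun. Math. Phys.}, vol.~284, 2008.
\bibitem{Hastings} M.~B.~Hastings, ``Superadditivity of communication capacity using entangled inputs,'' \emph{Nature Phys.}, vol.~5, 2009.
\bibitem{LLNW} D.~Leung, B.~Lovitz, I.~Nechita, and P.~Wu, ``Counterexamples to additivity of minimum output $p$-R\'enyi entropy of quantum channels for all $p\ge0$,'' arXiv:2607.15210.
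\bibitem{SG} L.~Shou and A.~V.~Gorshkov, ``A constructive violation of additivity of minimum output von Neumann entropy,'' arXiv:2609.23946.
\bibitem{Montanaro} A.~Montanaro, ``Weak multiplicativity for random quantum channels,'' arXiv:1112.5271.
\bibitem{CY} B.~Collins and S.-G.~Youn, ``Additivity violation of the regularized minimum output entropy,'' \emph{Doc. Math.}, vol.~27, 2022.
\bibitem{Gross} D.~Gross, ``Hudson's theorem for finite-dimensional quantum systems,'' \emph{J. Math. Phys.}, vol.~47, 2006.
\bibitem{Petz} D.~Petz, ``Quasi-entropies for finite quantum systems,'' \emph{Rep. Math. Phys.}, vol.~23, 1986.
\bibitem{TV} T.~Tao and V.~Vu, \emph{Additive Combinatorics}. Cambridge Univ. Press, 2006.
\bibitem{Stein} E.~M.~Stein, \emph{Harmonic Analysis}. Princeton Univ. Press, 1993.
\bibitem{Rains} E.~M.~Rains, ``Quantum codes of minimum distance two,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
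\bibitem{VDD} M.~Van den Nest, J.~Dehaene, and B.~De Moor, ``Local unitary versus local Clifford equivalence of stabilizer states,'' \emph{Phys. Rev. A}, vol.~71, 2005.
\bibitem{ZCC} B.~Zeng, A.~Cross, and I.~L.~Chuang, ``Transversality versus universality for additive quantum codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{GowersHB} W.~T.~Gowers, ``Decompositions, approximate structure, transference, and the Hahn--Banach theorem,'' \emph{Bull. London Math. Soc.}, vol.~42, 2010.
\bibitem{PX} G.~Pisier and Q.~Xu, ``Non-commutative $L^p$-spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~2. North-Holland, 2003.
\bibitem{AHW} G.~G.~Amosov, A.~S.~Holevo, and R.~F.~Werner, ``On some additivity problems in quantum information theory,'' \emph{Probl. Inf. Transm.}, vol.~36, 2000.
\end{thebibliography}
\end{document}
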